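\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Opt}{\textsc{Opt}}

\title{A Note on Selling Two Uniform Goods:\\ A Proof Along One Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers two goods to one additive buyer whose values are independent and uniform on $[c,c+1]$, $c\ge0$. We give a short, self-contained proof of the results of Giannakopoulos on this problem: the optimal mechanisms for $c=0$ and for $c\ge\bar c\approx0.0915$ remain optimal when the convexity of the buyer's utility is dropped, whereas for every $0<c<\bar c$ the relaxed optimum, which is computed exactly, is strictly larger than the optimal revenue. The proof rests on one inequality along an edge of the valuation square, and needs no two-dimensional dual solution or transport plan. The same inequality also gives the optimal mechanism for $0<c<\bar c$, and so recovers Pavlov's solution for every $c\ge 0$.
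\end{abstract}

\section{Introduction}
This note concerns a monopolist who sells two goods, possibly through lotteries, to an additive buyer with independent uniform values on $[c,c+1]$. Manelli and Vincent~\cite{MV} found the optimal mechanism for $c=0$, and Pavlov~\cite{Pavlov} treated all $c$: lotteries are used for $0<c<c^*\approx0.077$, and from $c^*$ on only the full bundle is offered. Giannakopoulos~\cite{G} gave a shorter proof for $c=0$ and $c\ge\bar c\approx0.0915$. Working in the duality framework of~\cite{GK}, he solved the relaxation in which the buyer's utility need not be convex, by constructing dual functions piece by piece over the square. He also found that the relaxation is not tight for $0<c<\bar c$; the comparison is written out there for $0.077<c<\bar c$ and uses Pavlov's theorem. Other proofs go through optimal transport: see~\cite{DDT} for $c=0$, \cite{TSN} for arbitrary rectangles, and~\cite{BC} for $c=0$ with any number of goods. For $c\ge1$, the optimality of bundling also follows from~\cite{MHJ}.

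We prove these results of~\cite{G}, including the gap on the whole interval $0<c<\bar c$, without using any of the above. We cut the square along its diagonal and compare each buyer with the one who has the highest possible value for her favourite good. After an integration by parts, \emph{optimality reduces to the sign of one piecewise quadratic function of one variable}. Both ranges of $c$ are then settled by the same completed square. A final section, not needed for the rest, adds the optimal mechanism for $0<c<\bar c$.

The ingredients have precedents. The revenue formula~\eqref{eq:R} is from~\cite{MV}. Reducing the problem to the upper edges of the square is an idea of Pavlov~\cite{Pavlov} and of Wang and Tang~\cite{WT}. Comparisons along coordinate lines underlie~\cite{GK,DDT}. Our function $W$ plays the part of the ``shuffling measures'' of~\cite{DDT,TSN}, and we use it as in Myerson's ironing~\cite{Myerson}. What we add is the short way of combining them in Lemma~\ref{lem}. In dual terms, the lemma lets part of the certificate sit on the edge itself. The dual functions of~\cite{G} cannot do this, and have to be spread over the interior.

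\section{Formulation on an Edge}
By Rochet's characterization~\cite{Rochet}, the truthful, individually rational mechanisms correspond to the continuous convex utility functions $u:[c,c+1]^2\to\mathbb R_{\ge0}$ with partial derivatives in $[0,1]$. We call such a $u$ a \emph{mechanism}. Its allocation is $\nabla u$ and its revenue is
\[
R(u)=\int_{[c,c+1]^2}\bigl(\mathbf x\cdot\nabla u(\mathbf x)-u(\mathbf x)\bigr)\,d\mathbf x .
\]
The \emph{relaxed problem} maximizes $R$ over all \emph{feasible} $u$: those that are nonnegative, continuous, and absolutely continuous in each variable, with partial derivatives at most $1$ almost everywhere. Let $\bar c=\sqrt{15-8\sqrt2}-2\sqrt2+1$, which is the positive root of
\begin{equation}\label{eq:cbar}
c^2+(4\sqrt2-2)c=6-4\sqrt2 .
\end{equation}

\begin{theorem}[\cite{G}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item For $0\le c\le\bar c$, the maximum of the relaxed problem is
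\[
\Opt(c)=\tfrac2{27}\left[(3c^2+2c)^{3/2}+\sqrt2\,(c+1)^3-4c^3+3c^2+12c+6\right].
\]
For $c=0$ it is attained by selling each good for $2/3$ and the bundle for $(4-\sqrt2)/3$.
\item For $0<c<\bar c$, the optimal revenue of a mechanism is strictly less than $\Opt(c)$.
\item For $c\ge\bar c$, selling only the bundle, for $p=(4c+\sqrt{4c^2+6})/3$, is optimal, even in the relaxed problem.
\end{enumerate}
\end{theorem}

From now on we write $u$ as a function of $s=c+1-x_1$ and $t=c+1-x_2$, both in $[0,1]$, and we set
\[
m=\frac{c+1}3,\qquad \kappa=(2+\sqrt2)m,\qquad \lambda=\kappa-m=\frac{\kappa}{\sqrt2}.
\]
For feasible $u$, the function $u(s,t)+s+t$ is nondecreasing in each variable. This holds on almost every line, and so on every line by continuity. Averaging $u(s,t)$ with $u(t,s)$ preserves feasibility, convexity and revenue, so it suffices to consider symmetric $u$. Integrating by parts in each variable and using symmetry gives
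\begin{equation}\label{eq:R}
R(u)=6m\int_0^1u(s,0)\,ds-2c\int_0^1u(1,t)\,dt-6\int_0^1\!\!\int_0^s u(s,t)\,dt\,ds .
\end{equation}

Our candidates are determined by their values on the edge $t=0$. A \emph{profile} is a continuous, piecewise linear $g:[0,1]\to\mathbb R_{\ge0}$ with slopes in $[-1,0]$. It defines the symmetric feasible function
\[
u_g(s,t)=\max\{0,\ g(s)-t,\ g(t)-s\},
\]
which is a mechanism if $g$ is convex. For $t\le s$ we have $u_g(s,t)=(g(s)-t)_+$, where $y_+=\max\{y,0\}$. Put
\[
\ell(s)=\min\{s,g(s)\},\qquad W(s)=\int_0^s\bigl(m-\ell(y)\bigr)\,dy ,
\]
and call $g$ \emph{balanced} if $3W(1)=c\,\ell(1)$.

\begin{lemma}[Edge Inequality]\label{lem}
Let $g$ be a balanced profile, let $u$ be symmetric and feasible, and put $h(s)=u(s,0)-g(s)$. Then
\begin{equation}\label{eq:edge}
R(u_g)-R(u)\ \ge\ 6\int_0^1W(s)\,h'(s)\,ds ,
\end{equation}
and equality forces $h(s)=0$ wherever $0<g(s)<s$. In particular, if $W\ge0$, and $W=0$ on every piece of $g$ whose slope is not $-1$, then $u_g$ solves the relaxed problem.
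\end{lemma}

\begin{proof}
Let $v=u-u_g$. For $t\le\ell(s)$ we have $u(s,t)\ge u(s,0)-t$ and $u_g(s,t)=g(s)-t$, so $v(s,t)\ge h(s)$. For $\ell(s)<t\le s$ we have $u_g(s,t)=0$, so $v(s,t)\ge0$. Hence
\begin{equation}\label{eq:line}
\int_0^s v(s,t)\,dt\ \ge\ \ell(s)h(s)\qquad\text{for all }s\in[0,1].
\end{equation}
Insert this in the last two terms of~\eqref{eq:R}, use balance, and integrate by parts:
\[
R(v)\ \le\ 6\int_0^1(m-\ell)h-2c\,\ell(1)h(1)\ =\ 6\int_0^1W'h-6W(1)h(1)\ =\ -6\int_0^1Wh' .
\]
This is~\eqref{eq:edge}. If equality holds, then by continuity~\eqref{eq:line} is tight for every $s$. When $0<g(s)<s$, the continuous function $v(s,\cdot)$ then equals $h(s)$ on $[0,g(s)]$ and $0$ on $(g(s),s]$, so $h(s)=0$. For the last claim, note that $h'\ge0$ almost everywhere on the pieces of slope $-1$.
\end{proof}

All our profiles start with a piece of the form $g(s)=k-s$. On such a piece $W$ equals
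\[
T_k(s)=ms-\tfrac12s^2+\left(s-\tfrac k2\right)_+^2 ,
\]
which is nonincreasing in $k$. Now $T_\kappa(s)=s(m-s/2)\ge0$ for $0\le s\le\kappa/2$, since $\kappa<4m$, and $T_\kappa(s)=\frac12(s-\lambda)^2$ for $s\ge\kappa/2$. Therefore
\begin{equation}\label{eq:tent}
T_k(s)\ge0\quad\text{for all }k\le\kappa\text{ and }s\ge0,\qquad\text{and}\qquad T_\kappa(\lambda)=0 .
\end{equation}

\section{The case of $0\le c\le\bar c$}\label{sec:small}
Let $\delta=(\sqrt{3c^2+2c}-c)/3$, so that $3\delta^2=2c(m-\delta)$ and $0\le\delta<m$. The inequality $\lambda\le1-\delta$ reads $\sqrt2\,c+\sqrt{3c^2+2c}\le2-\sqrt2$. Its left side increases with $c$, and squaring shows that equality holds at the root $\bar c$ of~\eqref{eq:cbar}. So we may define the profile
\[
g(s)=\begin{cases}
\kappa-s, & 0\le s\le\lambda,\\
m, & \lambda\le s\le1-\delta,\\
m-(s-1+\delta), & 1-\delta\le s\le1 .
\end{cases}
\]
By~\eqref{eq:tent}, $W\ge0$ on the first piece and $W(\lambda)=0$. On $[\lambda,1]$ we have $0<g(s)\le m<s$, so $\ell=g$. Thus $W=0$ on the second piece and $W(s)=\frac12(s-1+\delta)^2$ on the third. Finally $3W(1)=\frac32\delta^2=c(m-\delta)=c\,\ell(1)$. By Lemma~\ref{lem}, $u_g$ solves the relaxed problem.

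To find its value, insert $\int_0^s(g(s)-t)_+\,dt=\frac12g(s)^2-\frac12(g(s)-s)_+^2$ in~\eqref{eq:R}:
\begin{align*}
R(u_g)&=3m^2-c\,g(1)^2-3\int_0^1(g(s)-m)^2\,ds+3\int_0^1(g(s)-s)_+^2\,ds\\
&=3m^2-c(m-\delta)^2-\lambda^3-\delta^3+\tfrac12\kappa^3 ,
\end{align*}
which expands to $\Opt(c)$. For $c=0$ we have $\delta=0$, and in the original coordinates
\[
u_g=\max\left\{0,\ x_1-\tfrac23,\ x_2-\tfrac23,\ x_1+x_2-\tfrac{4-\sqrt2}3\right\}.
\]
This proves part~1 of Theorem~\ref{thm:main}.

\subsection{The Cost of Convexity}
Let $0<c<\bar c$, so that the second and third pieces of $g$ have positive length. Then $g$ is not convex on $[\lambda,1]$. If a symmetric feasible $u$ attains $\Opt(c)$, then~\eqref{eq:edge} is an equality, because its right side is nonnegative. Hence $u(s,0)=g(s)$ on $[\lambda,1]$, and $u$ is not convex. So no mechanism attains $\Opt(c)$.

On the other hand, an optimal mechanism exists. Subtracting $\min u$ from $u$ does not lower revenue, the symmetric mechanisms with $\min u=0$ form a compact set in the uniform norm by Arzel\`a--Ascoli, and~\eqref{eq:R} is continuous in that norm. This proves part~2. Since $u_g$ is nondecreasing in $x_1$ and $x_2$, the gap is due to convexity alone.

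\section{The case of $c\ge\bar c$}\label{sec:large}
Let $\sigma=p-2c\in(0,1)$, which is the positive root of $3\sigma^2+4c\sigma=2$. Take $g(s)=k-s$ with $k=2-\sigma$, so that $u_g=(x_1+x_2-p)_+$. This profile is balanced, because
\begin{equation}\label{eq:bundle}
3W(1)-c\,\ell(1)=3T_k(1)-c(1-\sigma)=\tfrac14\left(3\sigma^2+4c\sigma-2\right)=0 .
\end{equation}
The inequality $k\le\kappa$ reads $\sqrt2\,c+\sqrt{4c^2+6}\ge4-\sqrt2$. Again the left side increases with $c$, and squaring shows that equality holds at the root $\bar c$ of~\eqref{eq:cbar}. Hence $W=T_k\ge0$ by~\eqref{eq:tent}, and Lemma~\ref{lem} gives part~3. The proof of Theorem~\ref{thm:main} is complete.\qed

\section{Optimal mechanisms for $0<c<\bar c$}
For a mechanism $u$, the function $u(\cdot,0)$ is convex. With this extra fact, Lemma~\ref{lem} also covers the remaining range.

\begin{theorem}[\cite{Pavlov}]
There is a $c^*\in(0.0765,0.0766)$ with the following property. For $c^*\le c<\bar c$, selling only the bundle for $p$ is an optimal mechanism. For $0<c<c^*$, some optimal mechanism offers exactly the null option, the bundle, and two equally priced lotteries $(\alpha,1)$ and $(1,\alpha)$ with $0<\alpha<1$.
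\end{theorem}

\begin{proof}
For $r\ge0$ put $k=2m+\sqrt{2m^2+2r^2}$, $a=k-m-r$ and $\beta=1-a$. The equation $\beta=3r$ reads $m+2r+\sqrt{2m^2+2r^2}=1$. Its left side increases in $r$ and in $m$, equals $\lambda<1$ at $r=0$, and exceeds $1$ at $r=m/2$. So it has a unique root $r_0\in(0,m/2)$, which decreases with $c$. For $0\le r\le r_0$ we have $\beta\ge3r$, $\beta>0$, $k\le4m$ and $m+r\le k/2\le a$.

For such $r$ and for $\alpha\in[0,1]$, consider the convex function
\[
g(s)=\max\{k-s,\ m+r-\alpha(s-a)\},
\]
whose two lines meet at $s=a$. We have $T_k\ge0$ on $[0,k/2]$, and $T_k(s)=\frac12(s-a)(s-a-2r)$ for $s\ge k/2$. Also $\ell=g$ on $[a,1]$. Hence
\[
W\ge0\ \text{ on }[0,a],\qquad W(a+y)=y\left(\tfrac12\alpha y-r\right)\ \text{ for }0\le y\le\beta .
\]

\emph{Choice of parameters.} Move $(r,\alpha)$ along a path with two legs. On the first, $r$ rises from $0$ to $r_0$ with $\alpha=3r/\beta$. On the second, $r$ returns to $0$ with $\alpha=1$. Throughout, $\alpha\beta\ge3r$. The continuous quantity
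\[
E=3W(1)-c\,\ell(1)=3\beta\left(\tfrac12\alpha\beta-r\right)-c(m+r-\alpha\beta)
\]
starts at $-cm<0$. It ends at $\frac32\beta^2-c(m-\beta)>0$, since there $\beta=1-\lambda>\delta$. Where the legs meet, it equals $E_0=\frac92r_0^2-c(m-2r_0)$. If $E_0>0$, choose a zero of $E$ inside the first leg; otherwise choose one on the second. In both cases $\alpha>0$ and $c\,g(1)=3W(1)\ge0$, so $g$ is a balanced convex profile.

\emph{Optimality.} Let $u$ be a symmetric mechanism, and let $h'$ denote the right derivative of $h$. On $[0,a)$ we have $Wh'\ge0$. On $[a,1)$ the function $h'$ is nondecreasing, while $W\le0$ to the left of $s_0=a+2r/\alpha<1$ and $W\ge0$ to its right. Thus
\[
\int_0^1Wh'\ \ge\ h'(s_0)\int_a^1W\ =\ h'(s_0)\cdot\tfrac16\beta^2(\alpha\beta-3r).
\]
This is zero on the first leg. It is nonnegative on the second, where $g'=-1$ gives $h'\ge0$. By~\eqref{eq:edge}, $u_g$ is an optimal mechanism.

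\emph{The menu.} Inside the first leg, $u_g$ sells the bundle for $2(c+1)-k$ and each lottery for $(1+\alpha)(c+1)-(m+r+\alpha a)$. On the second leg $g(s)=k-s$ with $1\le k\le2$, so balance and the computation in~\eqref{eq:bundle} force the bundle price to be $p$. Finally, $E_0$ has the sign of $9r_0^2/(m-2r_0)-2c$, which strictly decreases with $c$. Substituting $r_0=1-m-\sqrt{m^2+(1-m)^2/2}$ shows that it is positive at $c=0.0765$ and negative at $c=0.0766$. Let $c^*$ be its zero.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BC} J.~Basford and D.~Condorelli. The optimality of the Straight-Jacket Auction. arXiv:2612.34781, 2026.
\bibitem{DDT} C.~Daskalakis, A.~Deckelbaum, and C.~Tzamos. Strong duality for a multiple-good monopolist. \emph{Econometrica}, 85(3):735--767, 2017.
\bibitem{G} Y.~Giannakopoulos. A note on selling optimally two uniformly distributed goods. arXiv:1409.6925, 2014.
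\bibitem{GK} Y.~Giannakopoulos and E.~Koutsoupias. Duality and optimality of auctions for uniform distributions. In \emph{Proceedings of EC '14}, pages 259--276, 2014.
\bibitem{MV} A.~M. Manelli and D.~R. Vincent. Bundling as an optimal selling mechanism for a multiple-good monopolist. \emph{Journal of Economic Theory}, 127(1):1--35, 2006.
\bibitem{MHJ} D.~Menicucci, S.~Hurkens, and D.-S. Jeon. On the optimality of pure bundling for a monopolist. \emph{Journal of Mathematical Economics}, 60:33--42, 2015.
\bibitem{Myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.
\bibitem{Pavlov} G.~Pavlov. Optimal mechanism for selling two goods. \emph{The B.E. Journal of Theoretical Economics}, 11(1), Article~3, 2011.
\bibitem{Rochet} J.-C. Rochet. The taxation principle and multi-time Hamilton--Jacobi equations. \emph{Journal of Mathematical Economics}, 14(2):113--128, 1985.
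\bibitem{TSN} D.~Thirumulanathan, R.~Sundaresan, and Y.~Narahari. Optimal mechanisms for selling two items to a single buyer having uniformly distributed valuations. \emph{Journal of Mathematical Economics}, 82, 2019. arXiv:1610.06718.
\bibitem{WT} Z.~Wang and P.~Tang. Optimal mechanisms with simple menus. In \emph{Proceedings of EC '14}, 2014. arXiv:1311.5966.
\end{thebibliography}

\end{document}
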